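# On the Price of Monotone Scoring in Multidimensional Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test score is monotone if a better answer never lowers it. For compensatory tests with nonnegative loadings and normally distributed abilities, we determine the smallest mean squared error that a monotone score can have. In the linear factor model it equals the value of a nonnegative ridge regression. For logistic binary and ordinal items with bounded parameters, the same formula, averaged over abilities, holds up to a remainder governed by the largest weight of a single item. An explicit max–min score attains it to this accuracy. It follows that, when a test is lengthened by parallel forms, cross-loading items add nothing to the first-order accuracy of a monotone score for a single ability. With $p$ independent abilities and $k$ items with uniformly distributed loadings, the best mean squared error has order $k^{-2/(p+1)}$. Finally, in the linear model with pure items for every ability, weighted sum scores form the only monotone minimax rule, so there is no monotone Stein effect.

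**Key words:** paradoxical scoring, shrinkage, information inequality, Stein effect, multidimensional item response theory.

## 1. Introduction

Model-based scoring pools all items of a test, together with the population distribution, into the estimate of each ability. Consider an IQ test of twenty items that measures a numerical and a verbal ability (details are in Sect. 3). Ada and Ben give the same answers, except that Ben earns one more point on a purely verbal item. When numerical IQ is estimated by the posterior mean (EAP), Ben ends up half a point below Ada. His verbal ability now looks higher, so it explains more of his success on the items that involve both abilities. The inference is sound, but Ben has been penalized for a better answer.

Suppose the publisher rules this out and demands a *monotone* score. For this test, the mean squared error of the best monotone score is 21% above that of the EAP. One might hope that the loss fades in longer tests, but with ten parallel forms it is 165%. In the limit, no monotone score is more accurate than one that uses only two of every twenty items.

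Hooker, Finkelman and Schwartzman (2009) discovered this paradoxical scoring effect. Later work examined its size (Finkelman, Hooker & Wang, 2010), the role of the prior (Hooker, 2010), remedies for item bundles (Hooker & Finkelman, 2010), and its scope and causes (Jordan & Spiess, 2012, 2018; van der Linden, 2012; van Rijn & Rijmen, 2015). Jordan (2023) showed that shrinkage adds anomalies of its own. A prior can push an estimate away from the prior mean, and it can reverse the direction in which an item is scored. He called for explicit non-statistical requirements on ability estimates, such as monotonicity, and noted the tension between efficient estimates and the sum scores used in practice. This literature analyzes particular estimators and modifications of them. To our knowledge, it does not say how accurate a monotone score can be.

The aim of this paper is to answer that question. We first solve the problem exactly in the linear model with a normal population (Theorem 1). We then drop the population distribution and show, still in the linear model, that monotonicity excludes the Stein effect (Theorems 2 and 3). Our main result, Theorem 4, treats logistic item response models with a normal population. It gives lower and upper bounds on the best root mean squared error that have the same leading term, with constants independent of the test length. The proofs are in Sect. 2. Section 3 works out the example, Sect. 4 explains the geometry, and Sect. 5 discusses consequences and limitations.

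## 2. Theoretical Analysis

The test has $k$ items and measures $p$ abilities $\beta\in\mathbb R^p$. The known $k\times p$ loading matrix $X$ has rows $x_j^T$ and, throughout the paper, **nonnegative entries**. Given $\beta$, the item scores $Y_1,\dots,Y_k$ are independent, and the law of $Y_j$ depends only on $x_j^T\beta$. Expectation given $\beta$ is written $E_\beta$. Item $j$ is *pure* for ability $i$ if $x_j$ is a positive multiple of the unit vector $e_i$.

A score is a measurable real function $T(y)$. It is *monotone* if it is nondecreasing in every $y_j$. The target is $c^T\beta$ for a fixed $c\ne0$, so that $c=e_i$ gives a single ability. In Cases 1 and 3 we assume $\beta\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and we study

$$R=\inf_{T\text{ monotone}}E\,(T(Y)-c^T\beta)^2 .$$

Write $|z|_\Sigma^2=z^T\Sigma z$ and $a_+=\max(a,0)$. For item informations $I_1,\dots,I_k>0$, consider the nonnegative ridge regression

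$$V=\min_{w\ge0}\Big\{\sum_j \frac{w_j^2}{I_j}+|c-X^Tw|_\Sigma^2\Big\}.\tag{1}$$

Its minimizer $w$ is unique, and $0<V\le|c|_\Sigma^2$. Put $r=c-X^Tw$ and $u=\Sigma r$. The Kuhn–Tucker conditions and the identity $c=r+X^Tw$ give

$$w_j=I_j\,(x_j^Tu)_+,\qquad V=\sum_jI_j\,(x_j^Tu)_+^2+u^T\Sigma^{-1}u=c^Tu.\tag{2}$$

### 2.1. Case 1: Linear Model with a Normal Population

Let $Y=X\beta+\epsilon$, where the errors $\epsilon_j\sim N(0,1/I_j)$ are independent of each other and of $\beta$.

**Theorem 1.** *In this model $R=V$, and $w^TY$ is the almost surely unique optimal monotone score.*

*Remark.* The proof shows that $w^TY$ is the EAP computed from the subtest $\{j:x_j^Tu>0\}$. No nonlinear use of the remaining items can improve it without violating monotonicity.

*Proof.* The error $Z=w^TY-c^T\beta=w^T\epsilon-r^T\beta$ has variance $V$. By (2),

$$\nu_j:=\operatorname{Cov}(Z,Y_j)=(x_j^Tu)_+-x_j^Tu\ge0,\qquad w_j\nu_j=0 .$$

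Hence $E[Z\,w^TY]=0$. Joint normality gives $Y=Y'+\nu Z/V$ with $Y'$ independent of $Z$. Given $Y'$, a square integrable monotone $T$ is nondecreasing in $Z$, so $E[TZ]\ge0$ by Chebyshev's association inequality (Appendix A). Therefore

$$E(T-c^T\beta)^2=V+E(T-w^TY)^2+2E[TZ]\ \ge\ V+E(T-w^TY)^2.\qquad\square$$

### 2.2. Case 2: Linear Model with an Unknown Population

The gain from a prior depends on the prior being correct. The classical remedy is Stein shrinkage, which for $p\ge3$ improves on the maximum likelihood estimate (MLE) at every $\beta$ (Stein, 1956; James & Stein, 1961). We now show that monotone scoring cannot use this remedy.

Keep the linear model and treat $\beta$ as fixed. A rule $T=(T_1,\dots,T_p)$ is monotone if every $T_i$ is. If ability $i$ has a nonempty set $P_i$ of pure items, define

$$v_i=\Big(\sum_{j\in P_i}I_jx_{ji}^2\Big)^{-1},\qquad S_i=v_i\sum_{j\in P_i}I_jx_{ji}Y_j .$$

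The weighted sum score $S_i$ is unbiased for $\beta_i$ and has variance $v_i$.

**Theorem 2.** *In the linear model with nonnegative loadings, the following holds for every $p$.*

*(a) If some ability has no pure item, every monotone rule has $\sup_\beta E_\beta|T-\beta|^2=\infty$.*

*(b) If every ability has a pure item, and a monotone rule satisfies $E_\beta|T-\beta|^2\le\sum_iv_i$ for all $\beta$, then $T=S$ almost everywhere.*

*Remark.* Under simple structure, $S$ is the MLE. Every estimator that dominates it must then lower some ability estimate in response to some better answer.

*Proof.* We may assume that the risk is finite everywhere. Then the bias $b_i(\beta)=E_\beta T_i-\beta_i$ is smooth, and differentiation under the integral gives

$$e_i+\nabla b_i=\sum_j\kappa_{ij}x_j,\qquad \kappa_{ij}=I_j\,E_\beta[T_i\epsilon_j]\ge0 .\tag{3}$$

In particular, $b_i$ is nondecreasing in $\beta_l$ for every $l\ne i$. Let $d_i=e_i-a\sum_{l\ne i}e_l$, with $a\ge0$ so large that $x_j^Td_i\le0$ for all $j\notin P_i$. By (3),

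$$1+d_i^T\nabla b_i\le\sum_{j\in P_i}\kappa_{ij}x_{ji}.$$

If $P_i$ is empty, $b_i$ is unbounded along the direction $d_i$, which proves (a).

Otherwise the right side equals $\operatorname{Cov}_\beta(T_i,S_i)/v_i$. Expanding $T_i-\beta_i=(T_i-S_i)+(S_i-\beta_i)$ yields

$$E_\beta(T_i-\beta_i)^2\ \ge\ v_i+E_\beta(T_i-S_i)^2+2v_i\,d_i^T\nabla b_i .\tag{4}$$

Since $E_\beta(T_i-S_i)^2\ge b_i^2$, the hypothesis of (b) implies

$$|b|^2+2\sum_iv_i\,d_i^T\nabla b_i\le0.$$

This is a differential inequality of the kind used by Hodges and Lehmann (1951) and Stein (1956).

Take a smooth cutoff $\chi$ that equals one for $|\beta|\le\rho$, vanishes for $|\beta|\ge2\rho$, and has $|\nabla\chi|\le2/\rho$. Multiply the inequality by $\chi^2$, integrate by parts and apply Cauchy–Schwarz. With constants independent of $\rho$, this gives

$$\int_{|\beta|\le\rho}|b|^2\le\int\chi^2|b|^2\le C\int|\nabla\chi|^2\le C'\rho^{\,p-2}.\tag{5}$$

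Suppose $b_i(\beta^0)>0$. By continuity, $b_i$ exceeds a positive constant on a short segment through $\beta^0$ in direction $e_i$. It continues to do so when any of the other coordinates are increased. The left side of (5) is then at least a positive multiple of $\rho^{p-1}$ for large $\rho$, a contradiction. If $b_i(\beta^0)<0$, decrease the other coordinates instead. Thus $b\equiv0$, and summing (4) over $i$ gives $T=S$. $\square$

One might still hope for an approximate Stein effect when $p$ is large. The next result excludes this uniformly in $p$.

**Theorem 3.** *Let $Y_1,\dots,Y_p$ be independent with $Y_i\sim N(\beta_i,1)$. Let $\tau>0$ and $0<\varepsilon\le1/2$. If a monotone rule satisfies $\sup_\beta E_\beta|T-\beta|^2\le(1+\varepsilon)p$, then for independent $N(0,\tau^2)$ abilities*

$$E|T-\beta|^2\ \ge\ p\,\big\{1-C_\tau(\log(1/\varepsilon))^{-1/4}\big\},$$

*where $C_\tau$ depends only on $\tau$.*

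*Remark.* For $p\ge3$, the James–Stein estimator has maximum risk $p$ and average risk $p-(p-2)/(1+\tau^2)$.

*Proof.* Here (4) holds with $d_i=e_i$ and $v_i=1$. Both $b_i$ and $\partial_ib_i$ are bounded, because the risk is. For a distribution $F$ on $\mathbb R$, take the expectation of $b_i$ with $\beta_i=t$ and the other abilities drawn independently from $F$. Let $\bar b_F(t)$ be the average of these expectations over $i$. When all abilities are drawn from $F$, (4) and Jensen's inequality give

$$\int(\bar b_F^{\,2}+2\bar b_F')\,dF\ \le\ p^{-1}E|T-\beta|^2-1\ \le\ \varepsilon.\tag{6}$$

The density $h_m(t)=m^{-1}\cos^2(\pi t/2m)$ on $[-m,m]$ has Fisher information $\pi^2/m^2$. For it, and likewise for its translates, integration by parts gives

$$\int(g^2+2g')h_m\ \ge\ \tfrac12\int g^2h_m-2\pi^2/m^2\qquad(g\in C^1).\tag{7}$$

Write $\bar b$ for the function belonging to $N(0,\tau^2)$. Draw $\xi\sim N(0,\tau^2)$ and put $q=P(\xi<-m)$. If $\xi<-m$, replace $\xi$ by an independent draw from $h_m$. Otherwise add to $\xi$ the number $\ell$ and an independent draw from $h_\ell$. Call the resulting law $F$.

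The new variable is never below $\xi$, so $\bar b\le\bar b_F$ by (3). Apply (7) to each mixture component of $F$ in (6), use $\bar b_+^{\,2}\le\bar b_F^{\,2}$, and let $\ell\to\infty$. This yields

$$\int\bar b_+^{\,2}\,h_m\le 2\varepsilon/q+4\pi^2/m^2 .$$

The mirrored construction gives the same bound for the negative part.

Choose $m=\tau\sqrt{\log(1/\varepsilon)}$. For small $\varepsilon$ we have $\varepsilon/q\le m^{-2}$. As $h_m\ge1/(2m)$ on $[-m/2,m/2]$, it follows that $\int_{|t|\le m/2}\bar b^{\,2}\,dt\le C/m$.

For $N(0,\tau^2)$ itself, the left side of (6) equals $E[\bar b(\xi)^2+2\xi\bar b(\xi)/\tau^2]$. The event $|\xi|\le m/2$ contributes at least $-C_\tau m^{-1/2}$ by Cauchy–Schwarz. On its complement the integrand is at least $-\xi^2/\tau^4$, which contributes at least $-C_\tau m^{-2}$. This proves the claim for small $\varepsilon$. Enlarging $C_\tau$ covers the remaining values. $\square$

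### 2.3. Case 3: Logistic Binary and Ordinal Items

Now let $Y_j$ take finitely many ordered values. Their probabilities $f_j(y\mid\eta)>0$ are twice continuously differentiable in $\eta=x_j^T\beta$. For a single item, $E_\eta$ denotes expectation under $f_j(\cdot\mid\eta)$. Put

$$s_j(\eta,y)=\partial_\eta\log f_j(y\mid\eta),\qquad i_j(\eta)=E_\eta\, s_j(\eta,Y_j)^2.$$

We assume that, for some $A\ge1$ and all items,

- **(A1)** $x_j\ge0$ and $|x_j|\le A$;
- **(A2)** $s_j(\eta,y)$ is nondecreasing in $y$, with $|s_j|\le A$ and $|\partial_\eta s_j|\le A$;
- **(A3)** $i_j(\eta)\ge A^{-1}e^{-A|\eta|}$.

These conditions cover the two- and three-parameter logistic, generalized partial credit and logistic graded response models with bounded parameters (Appendix B).

Insert $I_j(\beta)=i_j(x_j^T\beta)$ in (1). This defines $V(\beta)$, $w(\beta)$, $r(\beta)$ and $u(\beta)$. Let $\bar V=E\,V(\beta)$.

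The best weights, and even the best subtest, now depend on the unknown ability. Plugging in a preliminary estimate does not guarantee monotonicity, because a better answer would change the weights of all other answers. Nevertheless, a monotone score can adapt to the unknown weights.

**Theorem 4.** *Assume (A1)–(A3) and $\beta\sim N(0,\Sigma)$. Let $\omega\in(0,1]$ and $B\ge1$ be such that*

$$w_j(\beta)\le B\,\omega\,e^{B|\beta|}\qquad\text{for all }j\text{ and }\beta.\tag{8}$$

*Then*

$$\sqrt{\bar V}-C\omega\ \le\ \sqrt R\ \le\ \sqrt{\bar V}+\omega\exp\big\{C\sqrt{\log(3/\omega)}\big\},$$

*and also $R\ge\bar V/C$. The constant $C$ depends only on $A,B,p,\Sigma$ and $c$. The upper bound is achieved by a truncation of the monotone score (15) below.*

*Remark.* The number $\omega$ measures the largest weight of a single item, and the remainder is $\omega^{1-o(1)}$. In a regular test, $\omega$ has order $1/k$ while $\sqrt{\bar V}$ has order $1/\sqrt k$. Section 2.4 verifies (8) in two broad settings.

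*Proof.* The letter $C$ denotes constants as in the theorem. For a radius $K\ge1$, the letter $\Lambda$ denotes quantities of the form $e^{CK}$. Both may change from line to line. By (A2), $i_j\le A^2$ and $|i_j'|\le C$.

*Step 1: The weights vary slowly.* Since $V(\beta)\le|c|_\Sigma^2$, the vectors $r$, $u$ and $X^Tw$ are bounded. Nonnegativity of the loadings then gives

$$\sum_jw_j(\beta)|x_j|\le\|X^Tw(\beta)\|_1\le C.\tag{9}$$

Let $|\alpha|,|\beta|\le K$ and $d=w(\alpha)-w(\beta)$. Combining the first-order optimality inequalities of the two problems (1) gives

$$\sum_j\frac{d_j^2}{I_j(\beta)}+|X^Td|_\Sigma^2\le\sum_jw_j(\alpha)\Big(\frac1{I_j(\beta)}-\frac1{I_j(\alpha)}\Big)d_j .$$

The function $1/i_j$ is $\Lambda$-Lipschitz on $[-AK,AK]$. Cauchy–Schwarz therefore yields

$$|d|^2+|X^Td|^2\le\Lambda\sum_jw_j(\alpha)^2\,\{x_j^T(\alpha-\beta)\}^2 .\tag{10}$$

Thus $w$ is locally Lipschitz and hence differentiable almost everywhere. At a point of differentiability, $\nabla w_j=0$ whenever $w_j=0$, because $w_j$ is nonnegative. If $w_j>0$, then $w_j=I_jx_j^Tu$ nearby. Differentiating $\Sigma^{-1}u=c-X^Tw$ gives $H\,Du=-M$, where $Du$ is the Jacobian of $u$ and

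$$H=\Sigma^{-1}+\sum_{w_j>0}I_jx_jx_j^T,\qquad M=\sum_{w_j>0}\frac{i_j'\,w_j}{i_j^2}\,I_jx_jx_j^T .$$

By (8) and (A3), $-\vartheta H\preceq M\preceq\vartheta H$ with $\vartheta=C\omega e^{C|\beta|}$. The matrix $Du$ is similar to the symmetric matrix $-H^{-1/2}MH^{-1/2}$, so its eigenvalues lie in $[-\vartheta,\vartheta]$. Consequently,

$$E(\operatorname{tr}Du)^2\le C\omega^2,\qquad 0\le E\operatorname{tr}\{(Du)^2\}\le C\omega^2.\tag{11}$$

Moreover, $\|Du\|\le\|\Sigma\|\,\|M\|\le Ce^{C|\beta|}$ by (9). Gaussian integration by parts (Appendix A) therefore applies to $u$.

*Step 2: The lower bound.* We use a one-sided form of the van Trees inequality, with a direction that depends on the parameter (cf. Gill & Levit, 1995). Abbreviate $s_j=s_j(x_j^T\beta,Y_j)$ and define

$$\zeta=u^T\Sigma^{-1}\beta-\operatorname{tr}Du,\qquad Z=\sum_j(x_j^Tu)_+\,s_j-\zeta .$$

Given $\beta$, the $s_j$ are independent and centered. By (2), (11) and Appendix A,

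$$EZ^2=\bar V+E\operatorname{tr}\{(Du)^2\}\le\bar V+C\omega^2.\tag{12}$$

Let $T$ be monotone and put $\Delta=T-c^T\beta$. Conditioning on the other items and applying Chebyshev's association inequality shows that $\kappa_j=E_\beta[Ts_j]\ge0$. We also have $\nabla E_\beta\Delta=\sum_j\kappa_jx_j-c$, which for binary items is a form of Russo's (1981) formula. Integration by parts gives

$$E[\Delta Z]=E\,c^Tu+E\sum_j\kappa_j\{(x_j^Tu)_+-x_j^Tu\}\ \ge\ E\,c^Tu .$$

Since $\Delta^2\ge2\Delta Z-Z^2$, we conclude that

$$E\Delta^2\ge2E\,c^Tu-EZ^2.\tag{13}$$

By (2) and (12), $R\ge\bar V-C\omega^2$, which implies the stated lower bound.

Inequality (13) also holds when $u$ is any constant vector. Take the vector belonging to (1) with every $I_j$ replaced by $A^2$, and call the value of that problem $V^0$. Then $c^Tu=V^0$ and $EZ^2\le V^0$, so $R\ge V^0$. By (A1)–(A3),

$$V^0\le V(\beta)\le A^3e^{A^2|\beta|}\,V^0,\tag{14}$$

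and hence $R\ge\bar V/C$.

*Step 3: Construction of the score.* For each pair of candidate abilities we build a monotone statistic. It overestimates slightly when the first candidate is true and underestimates slightly when the second is true. Combining pairwise comparisons over a net is an idea of Le Cam (1973) and Birgé (1983).

For $a,b\in[-AK,AK]$, put

$$h_j(a,\eta)=E_\eta[s_j(a,Y_j)s_j(\eta,Y_j)],\qquad J_j(a,b)=\int_0^1h_j(a,a+t(b-a))\,dt.$$

Since $h_j(a,\eta)=\partial_\eta E_\eta s_j(a,Y_j)$, we have $E_b\,s_j(a,Y_j)=(b-a)J_j(a,b)$.

By (A2), $h_j$ is nonnegative and $C$-Lipschitz, and $h_j(a,a)=i_j(a)$. Thus $h_j(a,\eta)\ge(i_j(a)-C|\eta-a|)_+$, and (A3) gives $J_j\ge1/\Lambda$.

With $\delta=1/(2AK)$, define

$$g_j(a,b,y)=a+\frac\delta2(a-b)^2+\{1+\delta(a-b)\}\,\frac{s_j(a,y)}{J_j(a,b)} .$$

This function is nondecreasing in $y$, because $1+\delta(a-b)\ge0$. It satisfies

$$E_a\,g_j=a+\frac\delta2(a-b)^2,\qquad E_b\,g_j=b-\frac\delta2(a-b)^2,\qquad g_j(a,a,y)=a+\frac{s_j(a,y)}{i_j(a)}.$$

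It is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $(a,b)$. The map $\eta\mapsto E_\eta g_j$ is $\Lambda$-Lipschitz as well.

Let $\mathcal G$ be an $\omega$-net contained in the ball $|\beta|\le K$, with at most $(3K/\omega)^p$ points. Define

$$T^*(y)=\max_{\alpha\in\mathcal G}\ \min_{\gamma\in\mathcal G}\ G(\alpha,\gamma),\qquad G(\alpha,\gamma)=\sum_jw_j(\alpha)\,g_j(x_j^T\alpha,\,x_j^T\gamma,\,y_j).\tag{15}$$

Each $G(\alpha,\gamma)$ is monotone in $y$, and maxima and minima preserve this property. Hence $T^*$ is monotone over all response patterns.

*Step 4: The score behaves as if the weights were known.* Fix $|\beta|\le K$ and put

$$L=\sum_jw_j(\beta)\,g_j(x_j^T\beta,x_j^T\beta,Y_j)=c^T\beta-r(\beta)^T\beta+\sum_j\frac{w_j(\beta)\,s_j}{I_j(\beta)}.\tag{16}$$

Choose $\beta_*\in\mathcal G$ with $|\beta_*-\beta|\le\omega$. Then

$$\min_\gamma G(\beta_*,\gamma)\le T^*\le\max_\alpha G(\alpha,\beta_*).$$

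So $|T^*-L|$ is at most the largest of the $2|\mathcal G|$ variables $G(\alpha,\beta_*)-L$ and $L-G(\beta_*,\gamma)$.

Let $U$ be one of these variables and let $(\alpha,\gamma)$ be its pair, one member of which is $\beta_*$. Put

$$d=w(\alpha)-w(\beta),\qquad Q=\sum_jw_j(\alpha)\{x_j^T(\alpha-\gamma)\}^2,\qquad D_j=|x_j^T(\alpha-\gamma)|+\omega|x_j| .$$

Both $|x_j^T(\alpha-\beta)|$ and $|x_j^T(\gamma-\beta)|$ are at most $D_j$. By (8), (9) and (10),

$$\sum_jw_j(\alpha)^2D_j^2+|d|^2+|X^Td|^2\le\Lambda\omega(Q+\omega^2).\tag{17}$$

Step 3 gives the expectation of $g_j$ under $\beta_*$ exactly. Replacing $\beta_*$ by $\beta$ costs at most $\Lambda\omega|x_j|$. Using (9), and then (17) with the inequality of arithmetic and geometric means, we obtain

$$E_\beta U\le K|X^Td|-\frac\delta2Q+\Lambda\omega\le-\frac\delta4Q+\Lambda_0\omega$$

for some $\Lambda_0=e^{CK}$.

Further, $U$ is a sum of independent terms, the $j$th of which is bounded in absolute value by $\Lambda\{w_j(\alpha)D_j+|d_j|\}$. By (17), after enlarging $\Lambda_0$, the squares of these bounds sum to at most $\Lambda_0\omega(Q+\omega^2)$. For $\lambda=\delta/(2\Lambda_0\omega)$, Hoeffding's lemma gives

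$$\log E_\beta e^{\lambda U}\le-\frac{\lambda\delta}4Q+\frac\delta2+\frac{\lambda\delta}4(Q+\omega^2)\le1 .$$

A union bound yields $P_\beta(\lambda|T^*-L|>t)\le2|\mathcal G|e^{1-t}$. Integrating this tail bound,

$$\{E_\beta(T^*-L)^2\}^{1/2}\le\Lambda\,\omega\log(3/\omega)\qquad(|\beta|\le K).\tag{18}$$

*Step 5: Averaging over the population.* Truncate $T^*$ to the interval $[-|c|K,|c|K]$. The result is still monotone. For $|\beta|\le K$, truncation does not increase the error. For $|\beta|>K$, the error is at most $2|c||\beta|$.

By (2) and (16), $L-c^T\beta=Z-\operatorname{tr}Du$. Therefore (11), (12) and (18) give

$$\sqrt R\le\sqrt{\bar V}+C\omega+e^{CK}\omega\log(3/\omega)+Ce^{-K^2/C}.$$

Taking $K$ to be a sufficiently large constant multiple of $\sqrt{\log(3/\omega)}$ completes the proof. $\square$

*Remark.* Step 2 used only that $\kappa_j\ge0$. For binary items, this says that no test taker can raise their *expected* score by deliberately failing a given item. The bounds of Theorem 4 thus hold equally under this weaker fairness requirement.

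### 2.4. Consequences for Long Tests

For a single ability, (8) often holds with a small $\omega$ without any further condition on the items. Let $t_j=\sum_{l\ge2}x_{jl}$ be the total cross-loading of item $j$, and let

$$N(h)=\sum_{j:\ t_j\le hx_{j1}}x_{j1}^2$$

be the weighted number of items that are pure for the first ability up to tolerance $h$.

**Corollary 1.** *Assume (A1)–(A3), $\beta\sim N(0,\Sigma)$ and $c=e_1$. Suppose that $\operatorname{Cov}(\beta_l,\beta_m\mid\beta_1)\ge0$ for all $l,m\ge2$. Then, with constants depending only on $A$, $p$ and $\Sigma$,*

$$\Big|\frac R{\bar V}-1\Big|\le C\,\bar V^{1/3},\qquad R\asymp\min\Big\{1,\ \inf_{h\ge0}\Big(h^2+\frac1{N(h)}\Big)\Big\}.$$

*If the $x_j$ are drawn independently and uniformly from $[0,1]^p$, then $R\asymp k^{-2/(p+1)}$ with probability tending to one.*

*Remark.* Here $\asymp$ denotes equality up to constant factors. The covariance condition holds for $p=2$, for independent abilities, and for equal positive correlations. Under it, $R/\bar V\to1$ along any sequence of tests with a common $A$ that admits consistent monotone scoring in mean square.

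*Proof.* We have $r_m\le0$ for $m\ge2$, and $u_1=V(\beta)$ by (2). For $l\ge2$, it follows that

$$u_l-\frac{\Sigma_{l1}}{\Sigma_{11}}u_1=\sum_{m\ge2}\operatorname{Cov}(\beta_l,\beta_m\mid\beta_1)\,r_m\le0.$$

Hence every $u_l$ is at most $CV(\beta)$. By (2) and (14),

$$w_j(\beta)\le CV(\beta)\le Ce^{A^2|\beta|}\,\bar V.$$

Theorem 4 applies with $\omega=\bar V/\Sigma_{11}$. It gives the first claim, as well as $R\asymp\bar V\asymp V^0$.

Because $X\ge0$, the value $V^0$ is comparable to

$$v=\min_{w\ge0}\Big\{|w|^2+\Big(1-\sum_jw_jx_{j1}\Big)^2+\Big(\sum_jw_jt_j\Big)^2\Big\}\le1 .$$

Giving weight $x_{j1}/N(h)$ to the items counted in $N(h)$ shows that $v\le h^2+1/N(h)$.

Conversely, suppose $v<1/16$ and put $h=4\sqrt v$. The minimizer has $\sum_jw_jx_{j1}\ge3/4$. Items with $t_j>hx_{j1}$ contribute at most $\sqrt v/h=1/4$ to this sum. Cauchy–Schwarz on the remaining items gives $1/4\le vN(h)$, so $h^2+1/N(h)\le20v$. This proves the second claim.

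For uniform loadings and $h\le1$, the variable $N(h)$ has mean $kh^{p-1}/\{(p-1)!\,(p+2)\}$, and its variance is at most its mean. At $h_0=k^{-1/(p+1)}$ we therefore have $N(h_0)\asymp h_0^{-2}$ with probability tending to one. Since $N$ is nondecreasing, the infimum has order $h_0^2$. $\square$

For parallel forms, no condition on $c$ or $\Sigma$ is needed. Fix a test with loading matrix $X$, and let $\mathcal C=\{X^Tv:v\ge0\}$ be the cone spanned by its loadings. For $c\in\mathcal C$, define

$$W(\beta)=\min\Big\{\sum_j\frac{v_j^2}{I_j(\beta)}:\ v\ge0,\ X^Tv=c\Big\}.$$

**Corollary 2.** *Let $R_n$ be the optimal monotone risk, under $\beta\sim N(0,\Sigma)$, for $n$ parallel forms of a test satisfying (A1)–(A3).*

*(a) If $c\notin\mathcal C$, then $R_n\to\min_{z\in\mathcal C}|c-z|_\Sigma^2>0$.*

*(b) If $c\in\mathcal C$, then $nR_n\to E\,W(\beta)$.*

*(c) If $c\in\mathcal C$, the scores (15) satisfy $nE_\beta(T_n^*-c^T\beta)^2\to W(\beta)$ uniformly on bounded sets. Conversely, for any monotone scores $T_n$ and any neighborhood $O$ of any point $\beta_0$,*

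$$\liminf_{n\to\infty}\ n\sup_{\beta\in O}E_\beta(T_n-c^T\beta)^2\ge W(\beta_0).$$

*Remark.* Part (c) identifies $W$ as the efficiency bound for monotone scores, without reference to a population. If $X$ has full column rank, dropping the constraint $v\ge0$ gives the classical bound $c^T\mathcal I(\beta)^{-1}c$, where $\mathcal I=\sum_jI_jx_jx_j^T$. The two bounds agree exactly when $x_j^T\mathcal I(\beta)^{-1}c\ge0$ for every item. For $c=e_i$, the constraints exclude all items that load on another ability, so

$$W(\beta)=\Big(\sum_{j\in P_i}I_j(\beta)\,x_{ji}^2\Big)^{-1}.$$

*Proof.* By strict convexity, all copies of item $j$ receive the same weight $v_j/n$. By (9), $v_j|x_j|\le C$, and $v_j=0$ if $x_j=0$. Thus (8) holds with $\omega=1/n$, and the remainder in Theorem 4 is $o(n^{-1/2})$. The value of (1) is $W_n(\beta)/n$, where

$$W_t(\beta)=\min_{v\ge0}\Big\{\sum_j\frac{v_j^2}{I_j(\beta)}+t\,|c-X^Tv|_\Sigma^2\Big\}.$$

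As $n\to\infty$, $W_n/n$ decreases to the squared distance from $c$ to the closed cone $\mathcal C$. Bounded convergence gives (a).

If $c\in\mathcal C$, then $W_t\le W$, and every limit point of the minimizers as $t\to\infty$ satisfies $X^Tv=c$. Hence $W_t\uparrow W$, and monotone convergence gives (b).

The functions $W_t$ and $W$ are continuous, so by Dini's theorem the convergence is uniform on bounded sets. The same holds for $\frac n2|r|_\Sigma^2\le W_n-W_{n/2}\to0$. By (16),

$$nE_\beta(L-c^T\beta)^2=W_n-n|r|_\Sigma^2+n(r^T\beta)^2\to W(\beta).$$

Together with (18), this proves the first half of (c).

For the converse, fix $m$ and let $\tilde u$ be $m$ times the vector $u(\beta_0)$ for $m$ forms. By (2),

$$2c^T\tilde u-\sum_jI_j(\beta_0)(x_j^T\tilde u)_+^2\ge W_m(\beta_0).$$

Let $\varphi$ be a smooth prior density with finite Fisher information and compact support in $O$. The derivation of (13) applies to this prior with $u=\tilde u/n$ and $\zeta=-u^T\nabla\log\varphi$. It gives

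$$nE_\varphi(T_n-c^T\beta)^2\ge2c^T\tilde u-\sum_jE_\varphi[I_j(\beta)]\,(x_j^T\tilde u)_+^2-O(1/n).$$

Let $n\to\infty$, then shrink the support of $\varphi$ to $\beta_0$, and finally let $m\to\infty$. $\square$

## 3. A Numerical Example

The test of Sect. 1 follows the linear model with unit error variances and independent standard normal abilities. It has two items with loadings $(1,0)$, two with $(0,1)$, eight with $(1,\frac14)$ and eight with $(\frac14,1)$. In the EAP of the first ability, a purely verbal item has weight $-4/116.25$. On a scale with standard deviation 15, this is Ben's loss of half a point.

For $n$ parallel forms, (2) is solved by

$$u=\frac{(1+n/2,\ -2n)^T}{1+10.5n+n^2}.$$

The optimal subtest consists of the items with loadings $(1,0)$ and $(1,\frac14)$, and $R=u_1$ by Theorem 1. The mean squared errors are as follows.

| Forms $n$ | EAP | Best monotone score | Ratio |
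|---|---|---|---|
| 1 | 0.0989 | 0.1200 | 1.21 |
| 2 | 0.0524 | 0.0769 | 1.47 |
| 5 | 0.0217 | 0.0446 | 2.05 |
| 10 | 0.0110 | 0.0291 | 2.65 |
| $n\to\infty$ | $0.1114/n$ | $0.5/n$ | 4.49 |

If the four pure items are removed, the EAP remains consistent. The best monotone mean squared error, however, never falls below $1/17$, the squared distance from $e_1$ to the cone of loadings. This is a root mean squared error of 3.6 IQ points. By Corollary 2(a), logistic items with these loadings have the same limit.

## 4. Geometrical Explanation

In the linear model, the root mean squared error of the EAP is the extent, in direction $c$, of the ellipsoid

$$\sum_jI_j(x_j^Td)^2+d^T\Sigma^{-1}d\le1.$$

The ellipsoid consists of the changes $d$ in ability that are hard to detect. The monotone counterpart is

$$\sqrt V=\max\Big\{c^Td:\ \sum_jI_j(x_j^Td)_+^2+d^T\Sigma^{-1}d\le1\Big\}.$$

To see this, apply Cauchy–Schwarz to $c^Td\le\sum_jw_j(x_j^Td)_++r^Td$. Equality holds at $d=u/\sqrt V$.

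The only difference is the positive part. A change that raises the target may make some items harder for the test taker. The EAP reads worse answers on those items as evidence of the change, which a monotone score is not allowed to do. The ellipsoid therefore bulges in such directions.

In the example without pure items, the direction $d=(1,-4)^T$ raises numerical ability but makes no item easier. A test taker who moves along it cannot obtain a higher expected monotone score, however long the test is.

## 5. Discussion

Paradoxical scoring cannot in general be removed cheaply by a better estimator. Theorems 1 and 4 compare all monotone functions of the responses and identify the unavoidable loss. The quantity $\bar V$ requires only the item parameters and the population covariance, so it can be computed during test assembly.

The results also bear on the tension between theory and practice described by Jordan (2023). Scoring each ability from its own pure items wastes information by the usual standards. Once monotonicity is required, it is the unique minimax procedure in the linear model. In long logistic tests built from parallel forms, the pure items likewise determine the efficiency bound. A publisher who wants monotone subscores should therefore invest in pure items, and Corollary 1 shows how far nearly pure items can substitute for them.

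The coordinates in Theorem 3 can also be read as different test takers. A procedure that gains substantially from pooling them in a normal population, while keeping its maximum risk sufficiently close to that of the raw scores, must violate monotonicity. Some better performance then has to lower someone's score.

Several limitations remain. We assumed known item parameters and a fixed, nonadaptive test. The constants in Theorem 4 depend on $p$ and are not meant to give sharp numerical bounds for short tests. The grid in (15) grows exponentially with $p$. Conditions (A2) and (A3) exclude normal ogive items, whose information decays faster in the tails. Extending the theory to these items, to noncompensatory models and to adaptive tests is left open.

## Appendix A. Three Standard Results

**Chebyshev's association inequality.** If $f$ and $g$ are nondecreasing, and $f(\xi)$ and $g(\xi)$ are square integrable for a real random variable $\xi$, then $\operatorname{Cov}(f(\xi),g(\xi))\ge0$.

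**Hoeffding's lemma** (Hoeffding, 1963). Let $U=\sum_j\xi_j$ with independent terms satisfying $|\xi_j|\le a_j$. Then, for all real $\lambda$,

$$\log Ee^{\lambda U}\le\lambda EU+\frac{\lambda^2}2\sum_ja_j^2.$$

**Gaussian integration by parts** (Nualart, 2006, Sect. 1.3, in finite dimensions). Let $\beta\sim N(0,\Sigma)$. Let $u:\mathbb R^p\to\mathbb R^p$ and $g:\mathbb R^p\to\mathbb R$ be locally Lipschitz and, together with their first derivatives, square integrable under this law. Then $\zeta=u^T\Sigma^{-1}\beta-\operatorname{tr}Du$ satisfies

$$E[g\zeta]=E[u^T\nabla g],\qquad E\zeta^2=E[u^T\Sigma^{-1}u]+E\operatorname{tr}\{(Du)^2\}.$$

## Appendix B. Conditions (A2) and (A3) for Common Item Models

Let $\Psi(z)=e^z/(1+e^z)$. Assume that the numbers of categories and all difficulty, step and threshold parameters are bounded, and that guessing parameters are bounded away from one.

*Two- and three-parameter logistic items.* With $z=\eta-b$ and guessing parameter $g\ge0$, the success probability is $g+(1-g)\Psi(z)$. Then

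$$s(\eta,0)=-\Psi(z),\qquad s(\eta,1)=\frac{e^z}{g+e^z}-\Psi(z),$$

which gives (A2). The category $y=0$ alone gives $i(\eta)\ge(1-g)\{1-\Psi(z)\}\Psi(z)^2$, and (A3) follows.

*Logistic graded response items.* With thresholds $-\infty=b_0<b_1<\dots<b_m<b_{m+1}=\infty$,

$$s(\eta,y)=1-\Psi(\eta-b_y)-\Psi(\eta-b_{y+1}).$$

This gives (A2), and the category $y=0$ again gives (A3).

*Generalized partial credit items.* Here $s(\eta,y)=y-E_\eta Y$ and $-\partial_\eta s=i(\eta)=\operatorname{Var}_\eta Y$, so (A2) holds. Condition (A3) follows from $\operatorname{Var}_\eta Y\ge f(0\mid\eta)f(1\mid\eta)$.
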